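# An asymptotic lower bound on the variance of log-minors and a transition between two minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropies of the subsystems of a Gaussian system are determined by the log-minors of its covariance matrix. Schwarze, Chodrow, and Porter bounded the variance of these log-minors from above and conjectured that diagonal matrices maximize it. We ask the opposite question: given the spectrum, how small can the variance be?

We consider real positive-definite $n\times n$ matrices with bounded condition number, and subsystem sizes $k$ with $k/n$ bounded away from $0$ and $1$. We prove that the variance is at least an explicit function of the spectrum and of $k/n$, up to an error that vanishes as $n\to\infty$. No assumption on the eigenvectors is needed. For spectra that consist of two eigenvalues of equal multiplicity, the bound is asymptotically attained along infinite sequences of dimensions, and the optimal structure undergoes a transition. When $k=n/2$, Paley conference matrices attain the bound for condition numbers below a threshold $\kappa_*\approx 28.4$. Above the threshold they are not optimal, and a bipartite construction from Hadamard matrices attains the bound.

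## 1 Introduction

Subsystems are a common means of describing a large system of coupled variables. In neuroscience, for example, measures of complexity are built from the entropies of all subsystems of a given size [2]. For a Gaussian system with covariance matrix $M$, the subsystem indexed by a $k$-element set $S$ has differential entropy
$$\tfrac12\log\det M_S+\tfrac k2\log(2\pi e).\tag{1}$$
The variability of entropy across subsystems is therefore that of the *log-minors* $\log\det M_S$.

Schwarze, Chodrow, and Porter [1] adapted a method of Chatterjee and Ledoux [3] to show that a uniformly random log-minor has variance at most $6k(n-k)(\log\kappa)^2/n$, where $\kappa$ is the condition number. A diagonal matrix with half of its entries equal to $1$ and half equal to $\kappa$ attains this order. In their experiments, a random rotation of this matrix lowers the variance considerably. This suggests looking for the best rotation. Can a well-chosen eigenbasis give nearly the same entropy to all subsystems of a large system?

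We show that, for bounded condition number and $k$ proportional to $n$, it cannot unless almost all eigenvalues are nearly equal. We give an explicit asymptotic lower bound on the variance, and we show that it is sharp for the two-eigenvalue spectrum above.

The closest earlier work is in frame theory. Haikin, Zamir, and Gavish observed numerically that random subsets of equiangular tight frames have MANOVA spectra [4]. They also proved that these frames minimize the expected spectral moments of orders two, three, and four [5]. Magsino, Mixon, and Parshall determined the limiting spectrum of random principal submatrices of conference matrices [6], which correspond to equiangular tight frames of redundancy two. These theorems concern means and limiting spectra. Our results show that equiangular structure is not always optimal for fluctuations. Facchi et al. [7] studied a related question numerically, namely whether all balanced bipartitions of a small quantum Gaussian system can have equal purity. We know of no earlier lower bound on log-minor variance that is sharp and holds for every eigenbasis.

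Our proofs use several established ideas: likelihoods of determinantal measures [8], orthogonal decompositions for sampling without replacement [9], and leave-one-out resolvent expansions [10]. Logarithmic series like the one in our bound are familiar from random-matrix fluctuations [10] and from cycle expansions for spin glasses [11].

Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. We give numerical values in Section 5, draw a consequence for sampling in Section 6, and conclude in Section 7.

## 2 Notation

Let $M$ be a real symmetric positive-definite $n\times n$ matrix with eigenvalues $\lambda_i$ and condition number $\kappa(M)$. Let $Y_k(M):=\log\det M_S$, where $S$ is a uniformly random $k$-subset of $[n]$. Logarithms are natural. We write
$$p:=k/n,\qquad q:=1-p,\qquad v:=1/(pq).$$
Let $w_*>0$ be the unique number for which the values $\pi_i:=w_*\lambda_i/(1+w_*\lambda_i)$ have mean $p$. We measure the spread of the spectrum by
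$$a=a(M,k):=\frac vn\sum_i(\pi_i-p)^2=1-\frac vn\sum_i\pi_i(1-\pi_i)\in[0,1).$$
We also define
$$\psi(x):=-2\log(1-x)-2x-x^2,\qquad \chi(x):=\psi(-x)+\frac{x^2}{2(1+x)^2},$$
$$V(x):=\psi(x)+\min\{0,\chi(x)\}.$$

We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_4$ for the entrywise $\ell^2$ and $\ell^4$ norms. The symbol $\circ$ denotes the entrywise product, and $D_u$ is the diagonal matrix with diagonal $u$. On any index set, $\Pi$ is the orthogonal projection onto the vectors with sum zero.

## 3 Lower bounds on the variance of log-minors

**Theorem 1 (Lower bound for an arbitrary eigenbasis).** *Fix $\tilde\kappa\ge1$ and $\varepsilon>0$. As $n\to\infty$,*
$$\operatorname{var}(Y_k(M))\ge V(a(M,k))-o(1),$$
*uniformly over real positive-definite $n\times n$ matrices with $\kappa(M)\le\tilde\kappa$ and over $\varepsilon n\le k\le(1-\varepsilon)n$.*

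*Remark 1.* The function $V(a)$ is the smaller of
$$\psi(a)=\sum_{j\ge3}\frac{2a^j}{j}\qquad\text{and}\qquad \psi(a)+\chi(a)=\frac{a^2}{2(1+a)^2}+\sum_{j\ge4\text{ even}}\frac{4a^j}{j}.$$
It is positive for $a>0$. The first expression is smaller for $0<a<a_*$ and the second is smaller for $a>a_*$, where $a_*\approx0.468$ is the unique zero of $\chi$ in $(0,1)$ (see Lemma 7).

To attain the bound, we use two families of symmetric orthogonal matrices with zero diagonal. For a prime $n-1\equiv1\pmod 4$, let $X_{\rm P}$ be the Paley conference matrix [14] divided by $\sqrt{n-1}$. For $n=2^{d+1}$, let
$$X_{\rm H}:=\begin{pmatrix}0&O\\O&0\end{pmatrix},\qquad O_{xz}:=2^{-d/2}(-1)^{x\cdot z}\quad(x,z\in\mathbb F_2^d).$$
For either family, half of the eigenvalues of $M(X):=\frac{\kappa+1}2I+\frac{\kappa-1}2X$ equal $1$ and half equal $\kappa$.

**Theorem 2 (Attainment of both branches).** *Fix $\kappa>1$ and $\varepsilon>0$, and let $\varepsilon n\le k\le(1-\varepsilon)n$. As $n\to\infty$ through the respective dimensions,*
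$$\operatorname{var}(Y_k(M(X_{\rm P})))=\psi(a)+o(1),\qquad \operatorname{var}(Y_k(M(X_{\rm H})))=\psi(a)+\chi(a)+o(1).$$

For this spectrum and $k=n/2$, we have $w_*=\kappa^{-1/2}$. The two theorems then give the following.

**Corollary 1 (Minimum variance).** *Fix $\kappa>1$. For even $n$, let $\mathcal M_n$ be the set of real symmetric matrices with eigenvalues $1$ and $\kappa$, each of multiplicity $n/2$. Then*
$$\liminf_{n\to\infty}\ \min_{M\in\mathcal M_n}\operatorname{var}(Y_{n/2}(M))=V\!\left(\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\right).$$
*Let $\kappa_*:=(1+\sqrt{a_*})^2/(1-\sqrt{a_*})^2\approx28.4$. Of the two families, only $M(X_{\rm P})$ attains this value when $\kappa<\kappa_*$, and only $M(X_{\rm H})$ attains it when $\kappa>\kappa_*$.*

## 4 Proofs of the bounds

We express differences of log-minors through a resolvent and show that bounded variance forces the entries of this resolvent to be spread out. We then bound the variance below by a functional of a matrix with nonnegative entries, and we minimize this functional.

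We rescale $M$ so that its spectrum lies in $[1,\tilde\kappa]$, and we take $n$ large. Constants $c,C>0$ may depend on $\tilde\kappa$, on $\varepsilon$, and on constants in the hypotheses, but not on $n$. In particular, $a\le1-c$. An event has *overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$.

### 4.1 Preliminary inequalities

**Proposition 1 (Matrix Efron–Stein inequality [12, Theorem 4.2]).** *Let $X$ be a bounded symmetric matrix that is a function of independent variables $z_1,\dots,z_n$. Obtain $X^{(l)}$ by resampling $z_l$, and let $\mathcal V:=\frac12\sum_l\mathbb E[(X-X^{(l)})^2\mid z]$. For each integer $r\ge1$,*
$$\mathbb E\operatorname{tr}(X-\mathbb EX)^{2r}\le(4r-2)^r\,\mathbb E\operatorname{tr}\mathcal V^r.$$

We also use this for scalars, with $r=1$.

**Proposition 2 (Concentration on the cube [13, Theorem 6.7]).** *Suppose that $f:\{0,1\}^n\to\mathbb R$ satisfies $\sum_l(f(x)-f(x^l))^2\le\sigma^2$ for all $x$, where $x^l$ is $x$ with coordinate $l$ flipped. Under any product measure, $\Pr(f>\mathbb Ef+t)\le e^{-t^2/(2\sigma^2)}$ for $t>0$.*

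Let $B$ and $B'$ be symmetric matrices of norm at most $C$. By the Cauchy–Schwarz inequality, $B\circ B'$ has bounded absolute row sums and hence bounded norm. Moreover,
$$\sum_{i,j,l}\big(B_{ij}^2B_{il}^2B_{lj}^2+B_{il}^4B_{lj}^4\big)\le C\|B\|_4^4,\qquad \|BD_uB\|_4\le C\|u\|_4.\tag{2}$$
The first inequality follows from $\operatorname{tr}(B\circ B)^3\le\|B\circ B\|\,\|B\|_4^4$ and $\sum_jB_{lj}^4\le C$. The second holds because the entrywise $\ell^4$ norm is at most the Schatten $4$-norm.

### 4.2 Differences of log-minors

Let $w\in[p/(q\tilde\kappa),\,p/q]$. This interval contains $w_*$. For $y$ in the box $[-1/q,1/p]^n$, define
$$N:=wM(I+wM)^{-1}-pI,\qquad G:=N(I+D_yN)^{-1},\qquad F:=\log\det(I+D_yN).$$
Let $g_l$ be column $l$ of $G$. We identify a set $S$ with the vector $y$ that equals $1/p$ on $S$ and $-1/q$ off $S$. A *Bernoulli set* contains each index independently with probability $p$. For such a set, $\mathbb Ey_i=0$ and $\mathbb Ey_i^2=v$.

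Let $\partial_iF(S):=F(S\cup\{i\})-F(S\setminus\{i\})$. For distinct indices, let $h_{ij}:=-\partial_i\partial_jF$ and $\Theta_{ijl}:=\partial_i\partial_j\partial_lF$. Entries with repeated indices are $0$. Let $\epsilon_i=1$ for $i\notin S$ and $\epsilon_i=-1$ for $i\in S$, and put $\gamma_i:=v/(1+\epsilon_ivG_{ii})$.

**Lemma 1 (Resolvent identities).** *Throughout the box, $G$ is well defined and symmetric, and $\|G\|\le C$. Changing $y_l$ by $\delta$ within the box has the effect*
$$G\mapsto G-\frac{\delta\,g_lg_l^T}{1+\delta G_{ll}},\qquad g_l\mapsto\frac{g_l}{1+\delta G_{ll}},\qquad\text{where }c\le1+\delta G_{ll}\le C.\tag{3}$$
*For every set $S$, we have $F(S)=\log\det M_S+|S|\log(wq/p)+\mathrm{const}$. For distinct $i,j,l$,*
$$|G_{ii}|\le C|\partial_iF|,\qquad cG_{ij}^2\le h_{ij}\le CG_{ij}^2,\qquad h_{ij}=\gamma_i\gamma_jG_{ij}^2+O(G_{ij}^4),\tag{4}$$
$$\Theta_{ijl}=2\gamma_i\gamma_j\gamma_lG_{ij}G_{jl}G_{li}+O\big(G_{ij}^2G_{jl}^2+G_{jl}^2G_{li}^2+G_{li}^2G_{ij}^2\big).\tag{5}$$

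**Proof.** Put $L=wM$, $\alpha_i=1+qy_i$, and $\beta_i=1-py_i$. Then $\alpha_i,\beta_i\ge0$, $\alpha_i+\beta_i\ge1$, and
$$I+D_yN=(D_\alpha L+D_\beta)(I+L)^{-1}.$$
This gives the formula for $F(S)$. If $r=(D_\alpha L+D_\beta)u$, then
$$\sum_i\frac{r_i(u+Lu)_i}{\alpha_i+\beta_i}\ge u^TLu,$$
so $\|u\|\le C\|r\|$. Thus $I+D_yN$ has a bounded inverse. Its determinant is positive by continuity from $y=0$.

Changing $y_l$ multiplies the determinant by $1+\delta G_{ll}$, and the Sherman–Morrison formula gives (3). The multiplier is bounded above. Reversing the change shows that it is bounded below.

Put $b_{ij}=\epsilon_i\epsilon_j\gamma_i\gamma_jG_{ij}^2$ and $s=\epsilon_i\epsilon_j\epsilon_l\gamma_i\gamma_j\gamma_lG_{ij}G_{jl}G_{li}$. The matrix determinant lemma gives
$$\partial_iF=\epsilon_i\log(1+\epsilon_ivG_{ii}),\qquad h_{ij}=-\epsilon_i\epsilon_j\log(1-b_{ij}),$$
$$\Theta_{ijl}=\epsilon_i\epsilon_j\epsilon_l\log\frac{1-b_{ij}-b_{jl}-b_{li}+2s}{(1-b_{ij})(1-b_{jl})(1-b_{li})}.$$
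By (3), each argument of a logarithm lies in $[c,C]$. Taylor expansion gives (4) and (5). ∎

### 4.3 A decomposition of the variance

Let $U=(i_1,i_1',\dots,i_d,i_d')$ be a tuple of distinct indices, with $d\le3$. For a tensor $\Xi$ of order $d$, let $\Xi[U]:=\sum\pm\,\Xi_{u_1\cdots u_d}$. The sum is over $u_r\in\{i_r,i_r'\}$, with one minus sign for each primed choice. For $T$ disjoint from $U$, define similarly
$$\Delta_UF(T):=\sum\pm F(T\cup\{u_1,\dots,u_d\}).$$
Differences of lower order cancel in this sum, so $\Delta_UF=-h[U]$ for $d=2$ and $\Delta_UF=\Theta[U]$ for $d=3$.

Draw $T$ as $k-d$ successive samples without replacement from $[n]\setminus U$, and let $T_t$ consist of the first $t$ samples. Define
$$W_d(t):=\operatorname{avg}_U\ \mathbb E\big(\mathbb E[\Delta_UF(T)\mid T_t]\big)^2,\qquad0\le t\le k-d.$$
Each $W_d$ is nondecreasing, and $\operatorname{var}(Y_k)=W_0(k)-W_0(0)$.

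**Lemma 2 (Variance decomposition).** *For $d\le2$,*
$$W_d(t)-W_d(t-1)=\frac{(n-k-d)^2}{2(n-2d-t)(n-2d-t+1)}\,W_{d+1}(t-1),\tag{6}$$
*and the coefficient lies in $[c,1/2]$. With $\tau_t:=qt/(p(n-t))$,*
$$\operatorname{var}(Y_k)=(1+o(1))\Big[\frac{n}{2v}W_1(0)+\frac{n^2}{8v^2}W_2(0)\Big]+\frac{n^3}{8v^3}\sum_{t=0}^{k-3}\omega_tW_3(t),\tag{7}$$
*where $\omega_t\ge0$ and $\omega_t=\frac12(1-\tau_t)^2(\tau_{t+1}-\tau_t)+O(n^{-2})$.*

**Proof.** Let $\varphi$ be a function of $s$ samples from an $m$-set. Given $T_{t-1}$, the variance of $\mathbb E[\varphi\mid T_t]$ is half of its mean squared difference between two independent choices $i,i'$ of the next sample. These choices are distinct with probability $(m-t)/(m-t+1)$.

Completions that contain both $i$ and $i'$ cancel in the difference. The difference is therefore $(m-s)/(m-t)$ times the mean of $\varphi(T'\cup\{i\})-\varphi(T'\cup\{i'\})$ over the $(s-1)$-sets $T'\supseteq T_{t-1}$ that avoid $i$ and $i'$. Taking $m=n-2d$ and $s=k-d$ proves (6).

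The coefficient in (6) equals $\frac n{2v}(\tau_t-\tau_{t-1})(1+O(1/n))$, with $\tau_0=0$ and $\tau_k=1$. Applying (6) three times gives (7). ∎

We need two more facts. First, let $\Xi$ and $\Xi'$ be tensors of order $d$ on an $m$-set $Z$ that vanish at repeated indices. Then
$$\sum_{U\subset Z}\Xi[U]\,\Xi'[U]=(2m)^d\Big(\langle\Pi^{\otimes d}\Xi,\Pi^{\otimes d}\Xi'\rangle+O\big(\|\Xi\|_F\|\Xi'\|_F/m\big)\Big).\tag{8}$$
Indeed, the identity has no error term if one allows repetitions in $U$. Each entry with distinct indices appears in only $O(m^{d-1})$ tuples with a repetition.

Second, if $T$ is a uniform $s$-subset of an $m$-set with $s/m\le1-c$, then
$$\operatorname{avg}_i\big(\mathbb E[\varphi\mid i\notin T]-\mathbb E\varphi\big)^2\le C\operatorname{var}(\varphi)/m.\tag{9}$$
This holds because the covariance matrix of the membership indicators has norm at most $1$.

### 4.4 Bounded variance spreads out the resolvent

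Let $Q_s$ be the mean of $\sum_{i\ne j,\ i,j\notin T}G_{ij}(T)^4$ over the $s$-sets $T$.

**Lemma 3 (Fourth moments).**

1. *For every allowed $w$, the numbers $1+Q_s$ with $|s-k|\le n^{3/4}$ are within constant factors of $1+\mathbb E\sum_{i\ne j}G_{ij}^4$, where the expectation is over a Bernoulli set.*
2. *If $\operatorname{var}(Y_k)\le C$, one can choose $w$ so that a Bernoulli set satisfies*
$$\mathbb E\|G\|_4^4\le C.\tag{10}$$

**Proof.** (1) Let $B$ be the restriction of $G(T)$ to $T^c$, with its diagonal set to zero. Adding $l$ to $T$ deletes row and column $l$, and it replaces the other off-diagonal entries by $B_{ij}-\gamma_lB_{il}B_{lj}$. By (2), the resulting changes in $\|B\|_4^4$ sum over $l\notin T$ to
$$-4\sum_{i,j}B_{ij}^3(BD_\gamma B)_{ij}+O(\|B\|_4^4)=O\big(n^{1/4}\|B\|_4^3+\|B\|_4^4\big).$$
Hence $|Q_{s+1}-Q_s|\le Cn^{-3/4}(1+Q_s)$, and the numbers $1+Q_s$ in the stated range are comparable.

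The size of a Bernoulli set lies in this range with overwhelming probability, and $\|G\|_4^4\le Cn$ always holds. Finally, $G_{ij}^2$ is comparable to $h_{ij}$, which does not depend on whether $i$ and $j$ belong to the set. Removing the restriction $i,j\notin T$ therefore costs only a constant factor.

(2) Let $f_i(s)$ be the mean of $\partial_iF$ over the $s$-subsets of $[n]\setminus\{i\}$. The Schur complements $\det M_{T\cup\{i\}}/\det M_T$ lie in $[1,\tilde\kappa]$. We can therefore choose an allowed $w$ with $\sum_if_i(k-1)=0$.

We first treat the off-diagonal entries. The restriction of $h$ to $T^c$ has bounded row sums, so it satisfies $\|\Pi h\Pi\|_F^2\ge\|h\|_F^2-C$. Equations (2), (4), (5), and (8), together with part (1), give
$$n^2W_2(k-2)\ge cQ_k-C,\qquad n^3W_3(k-3)\le C(1+Q_k).$$
Let $r=\lceil\eta n\rceil$. If the constant $\eta>0$ is small enough, (6) gives
$$W_2(k-2-r)\ge W_2(k-2)-rW_3(k-3)\ge n^{-2}(cQ_k/2-C).$$
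Two more applications of (6) give $\operatorname{var}(Y_k)\ge cr^2W_2(k-2-r)$. Thus $Q_k\le C$, and part (1) bounds the off-diagonal part of (10).

For the diagonal, (7) gives $W_1(0)\le C/n$. By (9), it follows that
$$\operatorname{avg}_{i\ne j}\big(f_i(k-1)-f_j(k-1)\big)^2\le C/n,$$
and hence $\sum_if_i(k-1)^2\le C$. The bounded row sums of $h$ give $|f_i(s+1)-f_i(s)|\le C/(n-1-s)$. For a Bernoulli set, we thus have $\mathbb E\partial_iF=f_i(k-1)+O(n^{-1/2})$. Proposition 1 gives $\sum_i\operatorname{var}(\partial_iF)\le C\,\mathbb E\|h\|_F^2\le C$. By (4), $\sum_i\mathbb EG_{ii}^2\le C$, which completes the proof of (10). ∎

### 4.5 Evaluating the decomposition

For $\tau\in[0,1]$, let $S$ and $S'$ be Bernoulli sets whose pairs $(y_i,y_i')$ are independent across $i$, with $\mathbb Ey_iy_i'=\tau v$. A prime denotes evaluation at $S'$. Define
$$m_i:=\sum_jG_{ij}^4,\qquad A:=v\,G\circ G',\qquad\bar A_\tau:=\mathbb EA.$$

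**Lemma 4 (Entrywise products of resolvents).** *Assume (10). There exist a set $\Lambda\subseteq[n]$ with $|\Lambda^c|=o(n)$ and a symmetric matrix $H$ supported on $\Lambda\times\Lambda$ with the following properties. Here $P$ is the coordinate projection onto $\Lambda$ and $K_\tau:=H(I-\tau H)^{-1}$. The estimates are uniform in $\tau$.*

1. *The entries of $H$ are nonnegative, its row sums are at most $1-c$, $\|H\|_F\le C$, and $\mathbf 1^TH\mathbf 1/|\Lambda|=a+o(1)$.*
2. *$\|P\bar A_\tau P-K_\tau\|=o(1)$.*
3. *With overwhelming probability, $m_i,m_i'\le n^{-0.99}$ for all $i\in\Lambda$, and $\|P(A-\bar A_\tau)P\|\le n^{-1/5}$.*

*If also $N$ has zero diagonal, $\max|N_{ij}|\le Cn^{-1/2}$, and $\max_i\mathbb Em_i\le C/n$, one may take $\Lambda=[n]$ and $H=vN\circ N$.*

**Proof.** *The mean resolvent.* Fix $l$. Let $\hat G$ be $G$ with $y_l$ set to $0$, let $\hat g$ be its column $l$, and put $\hat y=y_l/(1+y_l\hat G_{ll})$. By (3),
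$$G=\hat G-\hat y\hat g\hat g^T,\qquad y_lg_l=\hat y\hat g,\qquad \hat g=(1+O(|G_{ll}|))g_l,$$
and $|\hat G_{ll}|$ is comparable to $|G_{ll}|$. Averaging over $(y_l,y_l')$ alone gives
$$\mathbb E_l\hat y=O(|\hat G_{ll}|),\qquad\mathbb E_l\hat y\hat y'=\tau v+O(|\hat G_{ll}|+|\hat G_{ll}'|).\tag{11}$$
Row $l$ of $\mathbb E[D_yG]$ thus has norm $O(\mathbb E|G_{ll}|)$. Let $\bar G=\mathbb EG$. The identity $G=N-ND_yG$ and (10) give
$$\|\bar G-N\|_F^2\le C\sqrt n,\qquad\sum_iN_{ii}^2\le C\sqrt n.\tag{12}$$
In particular, $\operatorname{tr}N=o(n)$. The derivative of $n^{-1}\operatorname{tr}N$ with respect to $w$ is at least $c$. Hence $w=w_*+o(1)$ and $v\|\bar G\|_F^2/n=a+o(1)$.

*Choice of $\Lambda$ and $H$.* By (10),
$$\int_1^{\log n}\#\{i:\mathbb Em_i>R/n\}\,dR\le Cn.$$
Some $R\in[1,\log n]$ therefore satisfies $R\,\#\{i:\mathbb Em_i>R/n\}\le Cn/\log\log n$.

Next, $(N+pI)(qI-N)\succeq cI$, so $(N^2)_{ii}\le pq-c+|N_{ii}|$. By (12), there is $c_0>0$ such that $v\sum_j\bar G_{ij}^2\le1-c_0$ for all but $O(\sqrt n)$ indices $i$. Let $\Lambda$ consist of the indices that satisfy both this inequality and $\mathbb Em_i\le R/n$. Let $H=vP(\bar G\circ\bar G)P$. Property (1) follows, and
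$$R\,(n^{3/4}+|\Lambda^c|)=o(n).\tag{13}$$

*Property (2).* For deterministic $u,z\in[-1,1]^n$, the identity $G=N-ND_yG$ gives
$$u^TAz=v\,u^T(N\circ G')z-v\sum_ly_l\,g_l^TD_zG'D_uNe_l.$$
Substitute $y_lg_l=\hat y\hat g$ and $G'=\hat G'-\hat y'\hat g'\hat g'^T$. Using (11) and $\sum_l\mathbb E|G_{ll}|\le Cn^{3/4}$, we obtain
$$u^T\bar A_\tau z=v\,u^T(N\circ\bar G)z+\tau v\sum_l\mathbb E\big[((N\circ G')u)_l\,(Az)_l\big]+O(n^{3/4}).$$

The factor $(Az)_l$ is bounded. The other factor is $b^TG'e_l$ with $b=D_uNe_l$. Resampling $y_j'$ changes it by $O(|b^Tg_j'|\,|G_{jl}'|)$, and the squares of these changes sum to at most $C(m_l')^{1/2}$. By Proposition 1, replacing this factor by its mean costs at most $C\sum_l(\mathbb Em_l)^{1/4}\le Cn^{3/4}$ in total.

By (12), the entrywise $\ell^1$ distance from $vN\circ\bar G$ to $H$ is $O(n^{3/4}+|\Lambda^c|)$. Therefore,
$$\|(I-\tau H)\bar A_\tau-H\|_{\infty\to1}\le C(n^{3/4}+|\Lambda^c|).$$
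Because $(I-\tau H)^{-1}$ is bounded on $\ell^1$, the same bound holds for $E:=P\bar A_\tau P-K_\tau$. Each row of $E$ has squared norm at most $CR/n$, so $\|Ex\|_\infty^2\le CR/n$ for unit vectors $x$. By (13),
$$\|E\|^3=\max_{\|x\|=1}|(Ex)^TE(Ex)|\le\frac{CR}{n}\|E\|_{\infty\to1}=o(1).$$

*Property (3).* Fix $i$, and let $u_j=G_{ij}^3$ and $\mu=\max_jG_{ij}^2\le m_i^{1/2}$. By (3), flipping coordinate $l$ changes $m_i$ by at most
$$C|G_{il}|\,|(Gu)_l|+C\mu G_{il}^2.$$
The squares of these changes sum to at most $C\mu^2m_i\le Cm_i^2$. This holds at every point of the cube. Thus either $m_i$ vanishes identically, or its values at adjacent points have bounded ratios and $\log m_i$ satisfies Proposition 2 with $\sigma\le C$. For $i\in\Lambda$, we have $\mathbb E\log m_i\le\log(R/n)$. It follows that $\Pr(m_i>n^{-0.99})\le e^{-c\log^2n}$.

Resampling $(y_l,y_l')$ changes $PAP$ by a combination, with bounded coefficients, of
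$$D_{Pg_l}G'D_{Pg_l},\qquad D_{Pg_l'}GD_{Pg_l'},\qquad P(g_l\circ g_l')(g_l\circ g_l')^TP.$$
Let $\mu_*=\max_{i\in\Lambda}(m_i+m_i')^{1/2}$. In the semidefinite order, the squares of these matrices are at most $C\mu_*$ times $D_{Pg_l}^2$, $D_{Pg_l'}^2$, and the third matrix itself, respectively. Each of these three families has a sum over $l$ of bounded norm. Hence $\mathcal V\preceq C\mu_*I$, and Proposition 1 gives
$$\mathbb E\|P(A-\bar A_\tau)P\|^{2r}\le C_r\,n^{1-0.49r}.$$
Markov's inequality with large $r$ proves (3).

Under the additional assumptions, the same argument applies with constant $R$, with $\Lambda=[n]$, and with $H=vN\circ N$. ∎

**Lemma 5 (Third-order term).** *Assume (10). The last term of (7) is at least $\operatorname{tr}\psi(H)-o(1)$. It equals $\operatorname{tr}\psi(H)+o(1)$ if $\Lambda=[n]$.*

**Proof.** Fix $t\le k-3$. All estimates are uniform in $t$. Every tuple $U$ contributes a nonnegative amount to $W_3(t)$, so it suffices to evaluate the contribution $W_3^\Lambda(t)$ of the tuples in $\Lambda$.

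Put each index in a common set with probability $\theta=t/n$. Extend this set to $S$ and to $S'$ independently, adding each other index with probability $(p-\theta)/(1-\theta)$. This gives the pair of Lemma 4 with $\tau=\tau_t$.

Now condition on the common set having size $t$ and on $|S|=|S'|=k-3$, and write $\tilde{\mathbb E}$ for the resulting expectation. This event has probability at least $cn^{-3/2}$, so events of overwhelming probability remain so. All quantities below are polynomially bounded, so we may discard the complements of such events.

Let $\zeta=q^2/(1-\theta)$ and $Z=\Lambda\setminus(S\cup S')$. Any fixed $j\le6$ indices avoid $S\cup S'$ with probability $\zeta^j+o(1)$, and $|Z|=(\zeta+o(1))n$ with overwhelming probability. Conditionally on avoiding $U$, the sets $S$ and $S'$ are two independent completions of $T_t$. Thus
$$W_3^\Lambda(t)=\frac{1+o(1)}{(\zeta n)^6}\ \tilde{\mathbb E}\sum_{U\subset Z}\Theta[U]\,\Theta'[U].\tag{14}$$

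Let $B$ be the restriction of $G$ to $Z$ with zero diagonal, and let $\Xi_{ijl}=2v^3B_{ij}B_{jl}B_{li}$. On the event in Lemma 4(3), we have $G_{ij}^2\le n^{-0.49}$ for $i\in\Lambda$ and all $j$, and $\|B\|_4^4\le n^{0.01}$. Equations (2) and (5) give, on $Z$,
$$\|\Xi\|_F^2\le Cn^{0.01},\qquad\|\Theta-\Xi\|_F^2\le Cn^{-0.48}.$$
The contraction $\sum_l\Xi_{ijl}=2v^3B_{ij}(B^2)_{ij}$ has squared Frobenius norm at most $Cn^{0.51}$. Hence $\|\Xi-\Pi^{\otimes3}\Xi\|_F^2\le Cn^{-0.49}$. The same bounds hold at $S'$. By (8), the sum in (14) is
$$32v^3|Z|^3\big(\operatorname{tr}(vB\circ B')^3+o(1)\big).$$

Let $A^\circ$ be $P\bar A_\tau P$ with its diagonal, which is $o(1)$, set to zero. By (10), $\|A^\circ\|_F\le C$. For symmetric matrices,
$$|\operatorname{tr}B_1^3-\operatorname{tr}B_2^3|\le\|B_1-B_2\|\,(\|B_1\|_F+\|B_2\|_F)^2.$$
Lemma 4(3) therefore lets us replace $vB\circ B'$ by the submatrix $A^\circ_Z$. Only triples of distinct indices contribute to the trace of its cube, so Lemma 4(2) gives
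$$\tilde{\mathbb E}\operatorname{tr}(A^\circ_Z)^3=\zeta^3\operatorname{tr}(A^\circ)^3+o(1)=\zeta^3\operatorname{tr}K_\tau^3+o(1).$$
We conclude that $n^3W_3^\Lambda(t)=32v^3\operatorname{tr}K_{\tau_t}^3+o(1)$.

The function $\tau\mapsto\operatorname{tr}K_\tau^3$ is uniformly bounded and Lipschitz. Up to $o(1)$, the contribution to (7) is thus
$$2\int_0^1(1-\tau)^2\operatorname{tr}K_\tau^3\,d\tau=\sum_{j\ge3}\frac2j\operatorname{tr}H^j=\operatorname{tr}\psi(H).\qquad∎$$

For a uniform $(k-2)$-set $T$, define $\Gamma_{ij}:=v^{-1}\mathbb E[h_{ij}(T)\mid i,j\notin T]$.

**Lemma 6 (Second-order term).** *Assume (10). Then $\|\Gamma\|_F\le C$,*
$$\frac{n^2}{8v^2}W_2(0)=\tfrac12\|\Pi\Gamma\Pi\|_F^2+o(1),\qquad\text{and}\qquad\|P\Gamma P-K_1\|=o(1).$$

**Proof.** Lemma 3(1) gives $Q_{k-2}\le C$, so $\|\Gamma\|_F\le C$. In $\mathbb E\Delta_UF$, each of the four entries of $h$ is conditioned on $T$ avoiding two additional indices. Applying (9) twice removes this conditioning and gives
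$$\operatorname{avg}_U\big(\mathbb E\Delta_UF+v\Gamma[U]\big)^2\le Cn^{-3}Q_{k-2}.$$
Equation (8) now gives the formula for $W_2(0)$.

The set $T$ is a Bernoulli set conditioned on an event of probability at least $cn^{-1/2}$. Use the notation of the previous proof with $\tau=1$ and $Z=\Lambda\setminus T$. By (4) and Lemma 4(3), with overwhelming probability,
$$\|h_Z-v^2B\circ B\|_F=o(1),\qquad\|vB\circ B-A_Z^\circ\|=o(1).$$
Extend these matrices by zero, take expectations, and divide by the probability that two given indices avoid $T$. This gives $\|P\Gamma P-A^\circ\|=o(1)$, and Lemma 4(2) finishes the proof. ∎

### 4.6 Proof of Theorem 1

It remains to minimize the sum of the terms in Lemmas 5 and 6.

**Lemma 7.** *The function $\chi(x)/x^3$ is strictly decreasing on $(0,1]$. Moreover, $\chi(0.45)>0$ and $-1/3<\chi(1)<0$.*

**Proof.** We have
$$\frac{\chi(x)}{x^3}=\frac1{2x(1+x)^2}-\int_0^1\frac{2s^2\,ds}{1+xs}.$$
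Its derivative, multiplied by $x^2$, is
$$-\frac{1+3x}{2(1+x)^3}+\int_0^12s\Big(\frac{xs}{1+xs}\Big)^2ds<-\frac14+\frac14=0.$$
Direct evaluation gives $\chi(0.45)=0.0025\ldots$ and $\chi(1)=\frac98-2\log2=-0.261\ldots$ ∎

Put $b(x):=\max\{0,-\chi(x)/x^3\}$ and $b(0):=0$. The function $b$ is nondecreasing, is less than $1/3$, and vanishes on $[0,0.45]$. We have $V(x)=\psi(x)-b(x)x^3$.

**Lemma 8 (Spectral inequality).** *Let $H$ be symmetric, with largest eigenvalue $\lambda<1$ and no eigenvalue below $-\lambda$. Let $e$ be a unit vector with $\alpha:=e^THe>0$, and let $\Pi_e=I-ee^T$. Then*
$$J:=\tfrac12\|\Pi_eH(I-H)^{-1}\Pi_e\|_F^2+\operatorname{tr}\psi(H)\ge V(\alpha)-\max\{0,-\operatorname{tr}H^3\}.$$

**Proof.** After appending a zero row and column, we may write the smallest eigenvalue as $-\nu$, with $0\le\nu\le\lambda$.

*Step 1: reduction to the extreme eigenvalues.* Put $\rho(t)=t/(1-t)$. Let $\xi$ be distributed according to the spectral measure of $H$ at $e$, so that $\mathbb E\xi=\alpha$. The squared norm in $J$ equals
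$$\operatorname{tr}\rho(H)^2-2\,\mathbb E\rho(\xi)^2+(\mathbb E\rho(\xi))^2.$$
We claim that, among laws on $[-\nu,\lambda]$ with mean $\alpha$, the law on the two endpoints minimizes the sum of the last two terms.

Let $m$ be the mean of $\rho$ under that law. Because $(\mathbb E\rho)^2\ge2m\,\mathbb E\rho-m^2$, it suffices to show that $\rho^2-m\rho$ lies below its chord $\ell$ on $[-\nu,\lambda]$. In the variable $r=1/(1-t)$, the function $r(\rho^2-m\rho-\ell)$ is a monic cubic whose roots sum to $2+m$. Two of its roots are $r_-=1/(1+\nu)$ and $r_+=1/(1-\lambda)$. Since $m\le r_+-1$, the third root is at most $1-r_-\le r_-$. The cubic is thus nonpositive on $[r_-,r_+]$, which proves the claim.

The endpoint law gives mass $(\alpha+\nu)/(\lambda+\nu)$ to $\lambda$. Substituting it yields
$$J\ge\Phi(\lambda,\nu)+\sum\nolimits'\big(\psi(t)+\tfrac12\rho(t)^2\big),\tag{15}$$
where the sum is over the eigenvalues $t$ with one copy each of $\lambda$ and $-\nu$ removed, and
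$$\Phi(\lambda,\nu):=\psi(\lambda)+\psi(-\nu)+\tfrac12(z-1)^2,\qquad z:=\frac{1-\alpha}{(1-\lambda)(1+\nu)}.$$

*Step 2: $\Phi(\lambda,\nu)\ge V(\alpha)$ whenever $\nu\ge0$ and $\max\{\alpha,\nu\}\le\lambda<1$.* With $s=(1-\lambda)(1+\nu)$,
$$\psi(\lambda)+\psi(-\nu)=2s-2-2\log s-(\lambda-\nu)^2.$$
Decrease $\nu$ while holding $s$, and hence $z$, fixed. Since $0<d\lambda/d\nu=(1-\lambda)/(1+\nu)<1$, the difference $\lambda-\nu$ increases and $\Phi$ decreases. Stop when $\nu=0$ or $\lambda=\alpha$. In the first case, $\Phi\ge\psi(\alpha)$. In the second, $\Phi=\psi(\alpha)+\chi(\nu)\ge\psi(\alpha)-b(\nu)\nu^3$ with $\nu\le\alpha$. Both values are at least $V(\alpha)$.

*Step 3: the other eigenvalues.* On $[-\nu,\lambda]$, we have
$$\psi(t)+\tfrac12\rho(t)^2\ge b(\nu)t^3.$$
For $t\ge0$, this follows from $\psi(t)\ge\frac23t^3$. For $t<0$, the left side is $\chi(|t|)\ge-b(|t|)|t|^3$. Hence (15) gives
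$$J\ge\Psi(\lambda,\nu)+b(\nu)\operatorname{tr}H^3,\qquad\Psi(\lambda,\nu):=\Phi(\lambda,\nu)-b(\nu)(\lambda^3-\nu^3).$$
It remains to show that $\Psi\ge V(\alpha)$. If $b(\nu)=0$, this is Step 2. Otherwise $\lambda\ge\nu>0.45$, and
$$(1-\lambda)\,\partial_\lambda\Psi=2\lambda^2-3b(\nu)\lambda^2(1-\lambda)-z(1-z)\ge\lambda^2(1+\lambda)-\tfrac14>0.$$
We may therefore lower $\lambda$ to $\max\{\alpha,\nu\}$. If $\nu\ge\alpha$, we obtain $\Phi(\nu,\nu)\ge V(\alpha)$. If $\nu<\alpha$, we obtain $\psi(\alpha)-b(\nu)\alpha^3\ge V(\alpha)$. ∎

**Proof of Theorem 1.** If the theorem fails, there are $\delta>0$ and a sequence with $n\to\infty$ along which $\operatorname{var}(Y_k)\le V(a)-\delta$. Along this sequence, the variance is bounded and $c\le a\le1-c$. Lemma 3 gives (10). By (7) and Lemmas 5 and 6,
$$\operatorname{var}(Y_k)\ge\tfrac12\|\Pi\Gamma\Pi\|_F^2+\operatorname{tr}\psi(H)-o(1).\tag{16}$$

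Lemma 6 compares $\Gamma$ with $K_1$ only in operator norm, so we pass to a matrix of bounded rank. Fix a small $\eta>0$. Obtain $\tilde H$ from $H$ by setting the eigenvalues of modulus less than $\eta$ to zero. Let
$$\tilde K=\tilde H(I-\tilde H)^{-1},\qquad e=\mathbf 1_\Lambda/\sqrt{|\Lambda|},\qquad\Omega=\Pi_e\tilde K\Pi_e.$$
The matrix $\Omega$ is supported on $\Lambda\times\Lambda$, annihilates $\mathbf 1$, and has bounded norm and rank at most $C/\eta^2$. Therefore,
$$\|\Pi\Gamma\Pi\|_F^2\ge2\langle\Gamma,\Omega\rangle-\|\Omega\|_F^2=2\langle K_1,\Omega\rangle-\|\Omega\|_F^2+o(1).$$
The matrix $K_1-\tilde K$ has norm $O(\eta)$ and is orthogonal to $\tilde K$, and $\Omega-\tilde K$ has rank at most $2$. Hence $\langle K_1,\Omega\rangle=\|\Omega\|_F^2+O(\eta)$.

Because $\|H\|_F\le C$, we also have $\operatorname{tr}\psi(H)=\operatorname{tr}\psi(\tilde H)+O(\eta)$. The entries of $H$ are nonnegative, so $\operatorname{tr}\tilde H^3\ge\operatorname{tr}H^3-C\eta\ge-C\eta$. By the Perron–Frobenius theorem, $H$ and thus $\tilde H$ satisfy the eigenvalue condition of Lemma 8. Finally, $e^T\tilde He=a+O(\eta)+o(1)>0$. Lemma 8 and (16) give
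$$\operatorname{var}(Y_k)\ge V\big(a+O(\eta)+o(1)\big)-C\eta-o(1).$$
Since $V$ is continuous, this is a contradiction for small $\eta$. ∎

### 4.7 Proof of Theorem 2

Let $X$ be $X_{\rm P}$ or $X_{\rm H}$, and take $w=w_*$. The matrix $N$ is a traceless function of $X$, so $N=\sqrt{a/v}\,X$. It has zero diagonal and entries of size $O(n^{-1/2})$.

*Verification of (10).* For a Bernoulli set and $z\in[0,1]$, let $\varphi(z)=\mathbb E\|G(zy)\|_4^4$. Then $\varphi(0)=\|N\|_4^4\le C$, and
$$\varphi'(z)=-4\sum_l\mathbb E[y_l\phi_l],\qquad\phi_l:=\sum_{i,j}G_{ij}^3G_{il}G_{lj}.$$
We have $\mathbb E[y_l\phi_l]=\mathbb E[\partial_l\phi_l]$. By (3),
$$\partial_l\phi_l=u_l\phi_l+O\Big(\sum_{i,j}\big(G_{ij}^2G_{il}^2G_{lj}^2+G_{il}^4G_{lj}^4\big)\Big),\qquad|u_l|\le C|G_{ll}|.$$
Since $\sum_lu_l\phi_l=\sum_{i,j}G_{ij}^3(GD_uG)_{ij}$, Hölder's inequality and (2) give $|\varphi'|\le C\varphi$. Gronwall's inequality proves (10).

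*Symmetry.* Conjugation by a signed permutation matrix permutes the principal minors. The entries of the Paley matrix are the quadratic characters of $\det(x,x')$, where $x$ and $x'$ range over representatives of the projective line over $\mathbb F_{n-1}$. The group $SL_2(\mathbb F_{n-1})$ therefore preserves $X_{\rm P}$ through signed permutations, and it is transitive on pairs of indices.

The matrix $X_{\rm H}$ is preserved, up to such signs, by translations in either half, by the maps $(x,z)\mapsto(Lx,L^{-T}z)$ with $L\in GL_d(\mathbb F_2)$, and by exchange of the halves. These symmetries are transitive on indices. They have two orbits on pairs: the pairs within a half and the pairs across halves.

In both cases, transitivity gives $W_1(0)=0$ and $\mathbb Em_i\le C/n$. We may thus take $\Lambda=[n]$ and $H=a\,X\circ X$.

*Evaluation.* The matrices $\Gamma$ and $K_1$ are nonnegative, have bounded row sums, and are constant on each orbit of pairs. All of their entries are $O(1/n)$. Their difference is therefore a matrix of rank at most $2$ plus $O(1/n)$ times the identity. Lemma 6 then gives $\|\Gamma-K_1\|_F=o(1)$. By (7) and Lemmas 5 and 6,
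$$\operatorname{var}(Y_k)=\tfrac12\|\Pi K_1\Pi\|_F^2+\operatorname{tr}\psi(H)+o(1).$$
In both cases, $H\mathbf 1=a\mathbf 1$. For $X_{\rm P}$, the other eigenvalues of $H$ equal $-a/(n-1)$, which gives $\psi(a)+o(1)$. For $X_{\rm H}$, one other eigenvalue is $-a$ and the rest are $0$, which gives $\psi(a)+\chi(a)+o(1)$. ∎

## 5 Examples

Table 1 evaluates the limits in Theorem 2 for $k=n/2$. The smaller value in each row is the minimum in Corollary 1.

| $\kappa$ | $a$ | Paley | Bipartite Hadamard |
|---|---|---|---|
| 3 | 0.0718 | **0.00026** | 0.00227 |
| 9 | 0.2500 | **0.01286** | 0.02408 |
| 25 | 0.4444 | **0.08915** | 0.09240 |
| 49 | 0.5625 | 0.21195 | **0.19277** |
| 361 | 0.8100 | 1.04536 | **0.92274** |

*Table 1. Limiting variance of $Y_{n/2}$ for two eigenvalues of equal multiplicity.*

The first row corresponds to the spectrum of Examples E1 and E3 in [1]. The diagonal matrix with this spectrum has variance asymptotic to $n(\log3)^2/16$. A change of eigenbasis can bring the variance down to about $0.00026$, but asymptotically no further.

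One can read the transition from the series $\operatorname{tr}\psi(H)=\sum_{j\ge3}\frac2j\operatorname{tr}H^j$, which counts weighted closed walks. A bipartite structure removes the odd terms and doubles the even terms. It also adds the second-order term $a^2/(2(1+a)^2)$, which belongs to the direction that measures the imbalance of a subsystem between the two halves. The saving outweighs these costs exactly when $a>a_*$.

## 6 Consequences for sampling subsystem entropy

The upper bounds of [1] give sample sizes that suffice to estimate mean subsystem entropy. Theorem 1 gives a necessary sample size for the same estimator.

**Corollary 2 (Lower bound on the standard error).** *Let $M$ and $k$ be as in Theorem 1, and consider a Gaussian system with covariance matrix $M$. The average entropy of $r$ independent, uniformly chosen subsystems of size $k$ has variance at least $(V(a)-o(1))/(4r)$. A standard error of at most $\delta$ therefore requires*
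$$r\ge\frac{V(a)-o(1)}{4\delta^2}.$$

**Proof.** By (1), the variance of this average is $\operatorname{var}(Y_k(M))/(4r)$. ∎

For two eigenvalues of equal multiplicity, the better of the two families in Theorem 2 attains this variance bound asymptotically.

## 7 Conclusions

For real positive-definite matrices with bounded condition number and $k/n$ bounded away from $0$ and $1$, we proved an asymptotic lower bound on log-minor variance that depends only on the spectrum and on $k/n$. For two eigenvalues of equal multiplicity, conference matrices attain the bound below a threshold, and bipartite Hadamard matrices attain it above that threshold.

We proved attainment only for this spectrum and along the dimensions of the two constructions. It remains open which other spectra attain $V(a)$. Our proof also gives no explicit rate for the error term, and it does not cover complex Hermitian matrices or subsystems with $k=o(n)$.
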